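# Robust Fitting to High Precision in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** How accurately can a robust fitting problem be solved in polynomial time? For $n$ measurements and a $d$-dimensional model, Enqvist, Ask, Kahl and Åström minimize a loss with $k$ steps in time $O(k^d n^{d+1})$. Other losses are approximated by steps, at a cost exponential in the number of correct bits. We show that for semi-algebraic residuals and domains in a fixed number of variables, a model with cost within $2^{-b}$ of the global optimum can be found deterministically in time $n^d(L+b+\log n)^{O(1)}$. Here $L$ bounds the description size of the domain, the loss and each residual. The result covers all non-negative semi-algebraic losses, as well as the Cauchy and Welsch losses. It needs no smoothness, constraint qualification or general position. For piecewise polynomial costs that attain their minimum, the solution is exact.

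We apply the result to triangulation, stitching and bundle adjustment with a fixed number of views.

## 1 Introduction

Counting outliers is a combinatorial problem, but most robust estimators also measure how well the inliers fit. Their costs are sums of $n$ non-convex terms, which are often neither smooth nor rational. Even when the inliers are known, it can be hard to minimize such a sum globally.

Enqvist et al. [1] avoid this difficulty by using a piecewise constant loss. Under a constraint qualification, they show that some optimum is a Karush-Kuhn-Tucker (KKT) point of a subproblem with at most $d$ residuals. This gives an $O(k^dn^{d+1})$ algorithm for a loss with $k$ steps. However, approximating the truncated $L_2$-norm to within $2^{-b}$ takes $\Omega(2^b)$ steps, so the bound grows as $2^{bd}n^{d+1}$.

In this paper we replace the factor $2^{bd}$ by a polynomial in $b$, lower the exponent of $n$ from $d+1$ to $d$, and remove the regularity conditions. In return we require the residuals to be semi-algebraic, that is, described by polynomial equations and inequalities. All the examples in [1] can be put in this form. Our bounds count bit operations.

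### 1.1 Related Work

The framework of [1] was extended to the exact truncated $L_2$-norm in [2, 3]. The complexity remains $O(n^{d+1})$, provided that the least-squares fit to a given inlier set can be found in linear time. This holds for rigid registration, but we know of no such solver for reprojection errors. Sums of truncated convex functions are minimized by traversing an arrangement in [4]. For step losses, the weight of the semi-algebraic sets containing a query point can be found in logarithmic time after $O(n^{d+\delta})$ expected preprocessing, for any $\delta>0$ [5]. An exponent close to $d$ is therefore not new for counting outliers. Some growth of the exponent with $d$ is expected, since that problem is W[1]-hard [6].

More general costs have been treated by semidefinite relaxation [7], which need not be tight, and by branch and bound [8], which comes without a polynomial bound in $b$. If every term is piecewise rational, one can clear denominators on each cell of an arrangement. This takes polynomial time, but each cell gives equations of degree proportional to $n$. With square roots, as in the $L_1$ and Huber losses, the algebraic degree of the sum can be exponential in $n$.

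Closest to our result in generality is the work of Vigneron [9]. He optimizes a sum of non-negative algebraic functions of constant complexity to relative error $\eta$, in time polynomial in $n$ and $1/\eta$. In the bit model, we reduce the dependence on the accuracy to a polynomial in $\log(1/\eta)$. To our knowledge, no algorithm polynomial in both $n$ and $\log(1/\eta)$ was known for such sums.

Several of our ingredients have precedents. Updating a sum along the curves of an arrangement is standard; see [4]. Approximating an intersection of constraints by a sum of even powers is classical for polytopes; see [10]. Division is approximated by polynomials on dyadic ranges in [11]. Lemma 2 is related to the parametrization theorems of Binyamini and Novikov [12], although we do not use them. Lemma 4 is a quantitative complex analogue of Thom's lemma [13].

## 2 Problem Formulation

Let $D\subseteq\mathbb R^m$ have dimension at most $d$, where $1\le d\le m$. Let $r_1,\dots,r_n$ be non-negative residual functions, each defined on a subset of $D$. We assume that the set $D^*$ where all of them are defined is non-empty. Given a loss function $\ell$, the task is to minimize

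$$F(\theta)=\sum_{i=1}^n \ell(r_i(\theta)),\qquad \theta\in D^*. \tag{1}$$

We measure the input as follows.

- A polynomial has *size* at most $L$ if its degree is at most $L$ and its coefficients are integer multiples of $2^{-L}$ of modulus at most $2^L$. A sum of $n$ such polynomials has size at most $L+\lceil\log_2 n\rceil$.
- A *formula* is a Boolean combination of polynomial equations and inequalities, called atoms, possibly preceded by quantifiers. It has size at most $L$ if it has at most $L$ atoms and its polynomials have size at most $L$. Sets are given by formulas, and functions by formulas for their graphs.
- A point has size at most $L$ if each coordinate is a root of a non-zero univariate polynomial of size at most $L$. It is represented by these polynomials and isolating intervals.

The number of variables in each input formula, free or quantified, is bounded by a fixed constant. We take $L\ge2$ and write $\operatorname{poly}(x)$ for a bound $x^{O(1)}$ whose exponent may depend on that constant. Time is counted in bit operations on a random-access machine.

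*Example 1 (Line fitting).* Here $D=\{\theta\in\mathbb R^3:\theta_1^2+\theta_2^2=1\}$, $d=2$ and $r_i(\theta)=|x_i\theta_1+y_i\theta_2+\theta_3|$. The size $L$ is proportional to the number of bits in one data point.

*Example 2 (Hidden variables).* If $e_i(\theta,X)$ is a non-negative semi-algebraic function, then so is $r_i(\theta)=\inf_X e_i(\theta,X)$, since an infimum can be expressed with quantifiers. Thus each measurement may have a bounded number of unknowns of its own.

### 2.1 Algebraic Tools

We use three standard facts. The first is quantifier elimination and cylindrical decomposition in a bounded number of variables; see [14] and [13, Chapters 11, 13 and 14].

**Fact 1.** *Let $S$ be defined by a formula with $s$ atoms whose polynomials have size at most $L$.*

*(a) A quantifier-free formula for $S$ can be computed in time $\operatorname{poly}(s+L)$. Its polynomials have size $\operatorname{poly}(L)$, independently of $s$.*

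*(b) In the same time, $S$ can be partitioned into path-connected cells, each given with a quantifier-free formula, its dimension and a sample point. Each one-dimensional cell is the graph of a continuous map over an open interval of one coordinate. Any $s$ prescribed polynomials of size at most $L$ can be required to have constant signs on each cell.*

*(c) If $S$ is non-empty, it contains a point of size $\operatorname{poly}(L)$, independently of $s$.*

Comparing algebraic numbers and finding the sign of a polynomial at a point also take time polynomial in their sizes.

**Fact 2.** *If $S\subseteq\mathbb R$ is as in Fact 1, each non-zero boundary point of $S$ has modulus between $2^{-\operatorname{poly}(L)}$ and $2^{\operatorname{poly}(L)}$.*

Indeed, such a point is a root of a non-zero polynomial from Fact 1(a), and Cauchy's root bound applies. In particular, let $g$ be a function of size at most $L$ and $\theta$ a point of size at most $K$. Then $g(\theta)$ is zero or has modulus between $2^{-\operatorname{poly}(L+K)}$ and $2^{\operatorname{poly}(L+K)}$. To see this, let $S$ be the finite set of values of $g$ at points whose coordinates satisfy the same univariate equations as those of $\theta$.

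**Fact 3** [15, Section 2.8]. *A semi-algebraic map does not increase dimension. A non-empty semi-algebraic set $S$ satisfies $\dim(\overline S\setminus S)<\dim S$.*

## 3 Main Result

We will reduce (1) to roughly $n^d$ subproblems. Each minimizes one polynomial subject to two constraints. The polynomials aggregate all $n$ measurements, but their size depends on $n$ only through $\log n$.

### 3.1 Main Theorem

The loss may have a semi-algebraic part and a transcendental part.

**Condition 1.** *The loss is $\ell=\lambda\circ\sigma$, where $\sigma:[0,\infty)\to[0,\infty)$ has size at most $L$ and $\lambda:[0,\infty)\to\mathbb R$ is a fixed non-decreasing Lipschitz function. For each integer $t\ge2$ one can compute, in time $\operatorname{poly}(t)$, intervals $J\subset[0,\infty)$ with dyadic endpoints that cover $[0,2^t]$, and polynomials $p_J$ of size $\operatorname{poly}(t)$ with $|p_J-\lambda|\le2^{-t}$ on $J$.*

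Taking $\lambda(x)=x$ gives every non-negative semi-algebraic loss, whether or not it is monotone or continuous. This includes the step, truncated $L_1$, truncated $L_2$, Huber, Tukey and Geman-McClure losses.

With $\sigma$ a multiple of $x^2$, we also get three common transcendental losses. In each case the coefficients are rounded to $\operatorname{poly}(t)$ bits.

- *Cauchy:* $\lambda(x)=\log(1+x)$. Expand about the midpoint of each interval $[2^j-1,2^{j+1}-1]$.
- *Welsch:* $\lambda(x)=1-e^{-x}$. Use a Taylor polynomial of degree $O(t)$ on $[0,t]$ and the constant $1$ beyond.
- *Gaussian noise with uniform outliers:* $\lambda(x)=-\log(c+e^{-x})$, for a fixed rational $c>0$. Substitute the approximation of $e^{-x}$ into the expansion of $\log(c+u)$ about $u=1/2$.

**Theorem 1.** *Assume that $D$ and each $r_i$ have size at most $L$, that $\dim D\le d$ and that Condition 1 holds. Then, for any integer $b\ge1$, a point $\hat\theta\in D^*$ with*

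$$F(\hat\theta)\le\inf_{D^*}F+2^{-b}$$

*can be computed deterministically in time $n^d\operatorname{poly}(L+b+\log n)$. The exponent of the last factor depends only on $\lambda$ and the number of variables.*

The proof has three ingredients. The first shows that it is enough to compete with points of small size, even if the infimum is not attained.

**Lemma 1.** *For each integer $t\ge1$ there is $K=\operatorname{poly}(L+t)$, independent of $n$, with the following property. For every $\theta\in D^*$ there is a point $\theta^\circ\in D^*$ of size at most $K$ such that*

$$r_i(\theta^\circ)\le\min\{r_i(\theta)+2^{-t},\,2^K\}\quad\text{for all } i.$$

*Proof.* Let $x\ge L+t$ and consider a non-empty set

$$\{\theta'\in D^*: r_i(\theta')\le y_i\text{ for } i\in I\}, \tag{2}$$

where the $y_i$ are multiples of $2^{-t}$ in $[0,2^x]$. Eliminate the quantifiers in each constraint separately. By Facts 1(c) and 2, there is a constant integer $C\ge2$ such that (2) contains a point of size at most $x^C$ at which all $n$ residuals are at most $2^{x^C}$.

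Any $d+1$ residuals define a map into $\mathbb R^{d+1}$. By Fact 3 its image has empty interior. By Fact 1(a) the image has a quantifier-free formula with polynomials of size at most $E=\operatorname{poly}(L)$. At each point of the image, one of the non-zero polynomials in this formula must vanish, since otherwise the point would be interior.

Put $x_0=L+t+(d+3)E$ and $x_{j+1}=x_j^C$, so that $x_{j+1}\ge(E+1)x_j$. Let $V_j=(2^{x_j},2^{x_{j+1}}]$. We claim that one of $V_0,V_2,\dots,V_{2d}$ contains none of the values $r_i(\theta)$.

If not, pick such a value $z_j\in V_{2j}$ for $j=0,\dots,d$. Some non-zero polynomial of size at most $E$ vanishes at $z=(z_0,\dots,z_d)$. Let $z^\alpha$ be its lexicographically largest monomial, with $z_d$ most significant. Let $z^\beta$ be another of its monomials, and let $j$ be the largest index where the exponents differ. If $j\ge1$, then

$$z^\alpha/z^\beta\ge z_j/z_{j-1}^E>2^{x_{2j}-Ex_{2j-1}}\ge2^{x_0}.$$

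If $j=0$, the ratio is at least $z_0>2^{x_0}$. There are at most $2^{(d+1)E}$ monomials, so the other terms have total modulus less than $2^{(d+2)E-x_0}z^\alpha\le2^{-E}z^\alpha$. The leading term has modulus at least $2^{-E}z^\alpha$, a contradiction.

So let $V_j$, with $j\le2d$, contain no value $r_i(\theta)$. In (2) take $x=x_j$ and $I=\{i:r_i(\theta)\le2^{x_j}\}$, and let $y_i$ be $r_i(\theta)$ rounded up to a multiple of $2^{-t}$. This set contains $\theta$. Hence it contains a point $\theta^\circ$ of size at most $x_{j+1}$ with all residuals at most $2^{x_{j+1}}$. For $i\notin I$ we have $r_i(\theta)>2^{x_{j+1}}\ge r_i(\theta^\circ)$. Thus $K=x_{2d+1}$ works. $\square$

The second ingredient is a short list of polynomials that approximates a residual at all points of small size. It is proved in Section 5.

**Lemma 2.** *Let $r$ be a function of size at most $L$, and let $K,t\ge1$ be integers. In time $\operatorname{poly}(L+K+t)$ one can compute a list $\mathcal Y$ of polynomials with the following property. For every point $\theta$ of size at most $K$ where $r$ is defined, some $Y\in\mathcal Y$ satisfies $|Y(\theta)-r(\theta)|\le2^{-t}$.*

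The third ingredient takes the place of the KKT subproblems of [1], and is proved in Section 4. A *piecewise polynomial* of size at most $L$ is given by at most $L$ pairs $(\Phi,p)$, each consisting of a formula and a polynomial of size at most $L$. Its value at $\theta$ is the least $p(\theta)$ for which $\Phi(\theta)$ holds, or $\infty$ if there is none.

**Theorem 2.** *Let $D$ have size at most $L$ and dimension at most $d$. Let $f_1,\dots,f_n$ be piecewise polynomials of size at most $L$, and let $K\ge1$. In time $n^d\operatorname{poly}(L+K+\log n)$ one can list subproblems*

$$\min_{\theta\in\mathbb R^m}P(\theta)\quad\text{s.t.}\quad Z(\theta)=0,\quad W(\theta)\le\tfrac12, \tag{3}$$

*where $P,Z,W$ are polynomials of size $\operatorname{poly}(L+K+\log n)$, such that*

*(a) each feasible set is a compact subset of $D$ on which $\sum_i f_i=P$;*

*(b) every point of $D$ of size at most $K$ where $\sum_i f_i$ is finite is feasible for some subproblem.*

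*Proof (Theorem 1).* Replacing $r_i$ by $\sigma\circ r_i$ and doubling $L$, we may assume that $\ell=\lambda$. Let $\kappa\ge1$ be a Lipschitz constant of $\lambda$. Put $t=b+\lceil\log_2(5\kappa n)\rceil$ and $\delta=2^{-t}$. Take $K$ from Lemma 1, a list $\mathcal Y_i$ for each $r_i$ from Lemma 2, and the polynomials $p_J$ from Condition 1 with parameter $K+t$. Define

$$f_i(\theta)=\min\{\,p_J(Y(\theta)+\delta)+\delta\;:\;r_i(\theta)\le Y(\theta)+\delta,\ \ Y(\theta)+\delta\in J\,\}, \tag{4}$$

where the minimum is over $Y\in\mathcal Y_i$ and the intervals $J$. The first constraint includes the requirement that $r_i(\theta)$ is defined. Each $f_i$ is a piecewise polynomial of size $\operatorname{poly}(L+t)$. Since $\lambda$ is non-decreasing, $f_i\ge\lambda\circ r_i$ wherever $f_i$ is finite.

Apply Theorem 2 to the $f_i$. A subproblem with non-empty feasible set has a minimizer, by compactness. Its minimizers are defined by a formula in $2m$ variables, so Fact 1 gives one of them, and the optimal value, in time $\operatorname{poly}(L+t)$. Let $\hat\theta$ be the best solution over all subproblems. The total time is as stated.

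Now let $\theta\in D^*$ be arbitrary and take $\theta^\circ$ from Lemma 1. For each $i$ there is $Y\in\mathcal Y_i$ such that $y=Y(\theta^\circ)+\delta$ satisfies

$$r_i(\theta^\circ)\le y\le r_i(\theta^\circ)+2\delta\le r_i(\theta)+3\delta.$$

Also $0\le y\le2^K+2\delta\le2^{K+t}$, so $y$ lies in some $J$. Hence

$$f_i(\theta^\circ)\le\lambda(y)+2\delta\le\lambda(r_i(\theta))+5\kappa\delta.$$

By Theorem 2(b), $\theta^\circ$ is feasible for some subproblem. By Theorem 2(a), $\hat\theta\in D^*$ and

$$F(\hat\theta)\le\sum_i f_i(\hat\theta)\le\sum_i f_i(\theta^\circ)\le F(\theta)+2^{-b}.\qquad\square$$

### 3.2 An Algorithm

Algorithm 1 summarizes the method. The extra factor $n$ in [1] comes from evaluating all residuals at every candidate. This is unnecessary here, since the value of a subproblem is already an upper bound on the cost of its solution.

**Algorithm 1.** High-Precision Search

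> Compute $t$ and $K$ from $L$, $b$ and $n$.
>
> For each residual, compute $\mathcal Y_i$ (Section 5) and form $f_i$ as in (4).
>
> For each usable sign vector produced by the sweep (Section 4),
>
> &emsp;Update the terms of $P$, $Z$ and $W$ that have changed.
>
> &emsp;Solve (3), and keep the solution if its value is the smallest seen.

## 4 Finding the Subproblems

Given polynomials $g_1,\dots,g_N$, we say that $\theta'$ *follows* $\theta$ if

$$\operatorname{sign}g_j(\theta')\in\{0,\operatorname{sign}g_j(\theta)\}\quad\text{for all } j.$$

This relation is transitive. The following sweep needs no general position assumption.

**Lemma 3.** *Let $D$ and $g_1,\dots,g_N$ have size at most $L$, with $\dim D\le d$. In time $N^d\operatorname{poly}(L+\log N)$ one can list the sign vectors of a sequence of points in $D$ such that every $\theta\in D$ is followed by one of these points. Each sign vector is given by its changes from the previous one.*

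*Proof.* For a cell $X$ and a polynomial $g$, put

$$\partial_gX=\{x\in X:g(x)=0\}\cap\overline{\{x\in X:g(x)\ne0\}}.$$

This set is closed in $X$, and by Fact 3 it has lower dimension than $X$. At every other point of $X$, the sign of $g$ is locally constant on $X$.

Build a forest whose roots are the cells of $D$. The children of a cell $X$ of dimension at least two are the cells of the sets $\partial_{g_j}X$, computed separately for each $j$. The depth is at most $d-1$. Hence there are $N^{d-1}\operatorname{poly}(L)$ cells, each of size $\operatorname{poly}(L)$.

For a cell of dimension other than one, list the sign vector of its sample point. For a cell of dimension one, list all sign vectors that occur on it. To do so, parametrize the cell by a coordinate. By Fact 1, the sign of each $g_j$ is constant between $\operatorname{poly}(L)$ breakpoints of size $\operatorname{poly}(L)$. Sort all breakpoints and pass through them in order, recording the changes on entering and leaving each one. Every cell costs $N\operatorname{poly}(L+\log N)$, which gives the time bound.

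We show by induction on $\dim X$ that every point $\theta$ of a cell $X$ is followed by a listed point. This is clear if $\dim X\le1$. Otherwise take a path in $X$ from $\theta$ to the sample point. If the path avoids all the sets $\partial_{g_j}X$, its endpoints have the same sign vector. If not, let $\theta''$ be its first point in one of these sets. The signs are constant before $\theta''$, so by continuity $\theta''$ follows $\theta$. Since $\theta''$ lies in a child of $X$, it is followed by a listed point. $\square$

It remains to optimize over a region with prescribed signs without handling its $\Omega(n)$ constraints one by one. For this we record the order of magnitude of each constraint as well as its sign.

*Proof (Theorem 2).* Eliminate all quantifiers. Let $H_i$ consist of the polynomials in the formulas of $f_i$ and the pairwise differences of its pieces $p$. Their signs determine whether $f_i$ is finite and, if so, the first piece that gives its value. Let $H_0$ consist of the polynomials defining $D$ and the coordinates $\theta_1,\dots,\theta_m$. Let $H$ be the concatenation of the lists $H_0,\dots,H_n$.

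By Fact 2 there is $K'=\operatorname{poly}(L+K)$ such that, at points of size at most $K$, each $h\in H$ is zero or has modulus in $[2^{-K'},2^{K'}]$. Put $T=\{0\}\cup\{\pm2^j:|j|\le K'\}$. Apply Lemma 3 to the $n\operatorname{poly}(L+K)$ polynomials $h-c$ with $h\in H$ and $c\in T$.

Call a listed point $\theta'$ *usable* if every $f_i(\theta')$ is finite and every non-zero $h(\theta')$ has modulus in $[2^{-K'},2^{K'}]$. For such a point, let $P$ be the sum of the pieces selected at $\theta'$. If $h(\theta')\ne0$, let $c_h\in T$ be $h(\theta')$ rounded away from zero to a signed power of two. Choose $q=O(\log|H|)$ with $|H|(3/4)^{2q}\le1/2$, and set

$$Z=\sum_{h(\theta')=0}h^2,\qquad W=\sum_{h(\theta')\ne0}\Bigl(1-\frac{h}{2c_h}\Bigr)^{2q}. \tag{5}$$

These polynomials have the required size, and they depend only on the listed sign vector.

The contribution of $H_i$ to $P$, $Z$ and $W$ depends only on the entries of the sign vector that belong to $H_i$. The same is true of whether $H_i$ violates usability. We store the contributions, their sums and the number of violations. Each changed entry then costs $\operatorname{poly}(L+K+\log n)$, which gives the time bound.

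To prove (a), let $\theta$ be feasible. Since $Z(\theta)=0$, every $h$ that vanishes at $\theta'$ vanishes at $\theta$. Every term of $W(\theta)$ is less than one, so the other $h$ satisfy $0<h(\theta)/c_h<4$. Thus all of $H$ has the same signs at $\theta$ as at $\theta'$. It follows that $\theta\in D$ and $\sum_if_i(\theta)=P(\theta)$. The feasible set is closed, and it is bounded because the coordinates belong to $H$.

To prove (b), let $\theta$ be such a point and let $\theta'$ be a listed point that follows it. If $h(\theta)=0$, then $h(\theta')=0$. Otherwise $h(\theta)$ lies in an interval $\pm[2^j,2^{j+1}]$ with endpoints in $T$, and $h(\theta')$ lies in the same closed interval. Hence $H$ has the same signs at both points, and $\theta'$ is usable. Moreover $c_h$ is an endpoint of that interval, so $h(\theta)/(2c_h)\in[1/4,1]$. Therefore $Z(\theta)=0$ and $W(\theta)\le|H|(3/4)^{2q}\le1/2$. $\square$

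## 5 Finding the Polynomials

We now prove Lemma 2. A residual is one root of a polynomial whose coefficients depend on $\theta$. We approximate it by a weighted mean of all the complex roots. The mean is symmetric in the roots, and hence rational in $\theta$. The next lemma lets us put almost all the weight on the right root.

**Lemma 4.** *Let $y\ne y'$ be complex roots of a univariate polynomial $A$ of degree $\Delta$. Then for some $j$ with $0\le j<\Delta$,*

$$|A^{(j)}(y')-A^{(j)}(y)|>\tfrac14|A^{(j)}(y)|.$$

*Proof.* Put $h=y'-y$ and $\alpha_l=A^{(l)}(y)h^l$. Choose $l$ to maximize $|\alpha_l|$. Since $\alpha_0=0$ and $\alpha_\Delta\ne0$, we have $1\le l\le\Delta$. With $j=l-1$, Taylor's formula gives

$$|h|^j\,|A^{(j)}(y')-A^{(j)}(y)|=\Bigl|\sum_{\nu\ge1}\frac{\alpha_{j+\nu}}{\nu!}\Bigr|\ge|\alpha_l|\Bigl(1-\sum_{\nu\ge2}\frac1{\nu!}\Bigr)>\frac{|\alpha_l|}4\ge\frac{|\alpha_j|}4.$$

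Now divide by $|h|^j$. $\square$

*Proof (Lemma 2).* Fix $\theta$ of size at most $K$ and put $y_1=r(\theta)$. We construct $Y$ by four choices. Each is made from a list that can be computed in time $\operatorname{poly}(L+K+t)$ without knowing $\theta$. Trying all combinations then gives $\mathcal Y$.

*First choice: an equation.* Take a quantifier-free formula for the graph of $r$. Its fibre over $\theta$ is the single point $y_1$. Hence one of its polynomials $g$ has $g(\theta,y_1)=0$ while $g(\theta,\cdot)$ is not identically zero. Remove the leading terms in $y$ whose coefficients vanish at $\theta$, and differentiate in $y$ until $y_1$ is a simple root. We obtain one of $\operatorname{poly}(L)$ polynomials

$$A(\theta,y)=a_\Delta(\theta)y^\Delta+\dots+a_0(\theta),\qquad a_\Delta(\theta)\ne0,\quad\Delta\ge1.$$

Let $y_1,\dots,y_\Delta$ be the complex roots of $A(\theta,\cdot)$, with multiplicity. Below, derivatives are taken in $y$ and the argument $\theta$ is often omitted.

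There is $K_1=\operatorname{poly}(L+K)$ such that each of the numbers $y_i$ and $A^{(j)}(y_i)$ is zero or has modulus in $[2^{-K_1},2^{K_1}]$. Indeed, let $\theta$ range over the solutions of its univariate equations with $a_\Delta(\theta)\neq0$, and write a complex root using two real variables. The squared moduli then form a finite set to which Fact 2 applies.

*Second choice: rounded derivatives.* For $0\le j<\Delta$ let $v_j=A^{(j)}(y_1)$, which is real. If $v_j=0$, put $c_j=0$ and $w_j=2^{-K_1}$. If $2^p\le|v_j|<2^{p+1}$, let $c_j$ be $v_j$ rounded towards zero to a multiple of $2^{p-4}$, and put $w_j=2^{p-3}$. Define

$$B_j=(A^{(j)}-c_j)/w_j.$$

Then

$$|B_j(y_1)|\le\tfrac12\ \text{ for all } j,\qquad\max_j|B_j(y_i)|\ge1\ \text{ for all } i\ne1. \tag{6}$$

The first inequality is immediate. For the second, take $j$ from Lemma 4 with $y=y_1$ and $y'=y_i$. If $v_j=0$, then $A^{(j)}(y_i)$ is non-zero, so its modulus is at least $w_j$. Otherwise $|A^{(j)}(y_i)-c_j|>2^{p-2}-2^{p-4}>w_j$.

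Choosing the $\Delta$ pairs $(c_j,w_j)$ independently would give exponentially many cases. However, the whole tuple is determined by the signs at $(\theta,y_1)$ of the polynomials

$$A^{(j)}-a2^{p-4},\qquad 0\le j<\Delta,\quad|a|\le32,\quad|p|\le K_1,$$

with $a$ and $p$ integers. These have only $m+1$ variables. By Fact 1(b), all their sign vectors, and hence all tuples that can occur, can be listed in polynomial time.

*Third choice: a weight.* Put $\Lambda=\Delta(1+\Delta^2)^\Delta$. Let $q$ be the least positive integer with $\Delta\Lambda^22^{-q}\le2^{-K_1-t-3}$. For $s\in\{1,\dots,\Delta^2\}$ define

$$U_s=\sum_{j=0}^{\Delta-1}s^jB_j^{\,q}.$$

By (6), $|U_s(y_1)|\le\Lambda2^{-q}$. For $i\ne1$, the value $U_s(y_i)$ is a polynomial in $s$ of degree less than $\Delta$, with a coefficient of modulus at least one. Each Lagrange basis polynomial on $\Delta$ of our integers has coefficients of modulus at most $(1+\Delta^2)^{\Delta-1}$. By interpolation, $|U_s(y_i)|<1/\Lambda$ can therefore hold for at most $\Delta-1$ values of $s$. Since $(\Delta-1)^2<\Delta^2$, some $U=U_s$ has $|U(y_i)|\ge1/\Lambda$ for all $i\ne1$.

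The ratios $\rho_i=U(y_1)/U(y_i)$ then satisfy $\sum_{i\ne1}|\rho_i|\le2^{-K_1-t-3}$. For $\nu=0,1$ put

$$S_\nu=\sum_{i=1}^\Delta y_i^\nu\prod_{l\ne i}U(y_l).$$

Dividing by $\prod_{l\ne1}U(y_l)$ shows that $S_0\ne0$ and

$$\Bigl|\frac{S_1}{S_0}-y_1\Bigr|=\Bigl|\frac{\sum_{i\ne1}(y_i-y_1)\rho_i}{1+\sum_{i\ne1}\rho_i}\Bigr|\le2^{-t-1}. \tag{7}$$

Let $C$ be the companion matrix of $A/a_\Delta$. Triangularizing $C$ shows that $S_\nu=\operatorname{tr}(C^\nu\operatorname{adj}U(C))$. The entries of $a_\Delta C$ are polynomials in $\theta$, and $U$ has degree at most $q\Delta$ in $y$. Hence $M_\nu=a_\Delta^{q\Delta^2}S_\nu$ is a polynomial in $\theta$. It is obtained from determinants of polynomial matrices in $m$ variables, so its size and the time to compute it are $\operatorname{poly}(L+K+t)$. At our point, $M_0\ne0$ and $M_1/M_0=S_1/S_0$.

*Fourth choice: a denominator.* By Fact 2, there is $c=\pm2^j$ with $|j|\le\operatorname{poly}(L+K+t)$ and $M_0(\theta)/c\in[1/2,1]$. With $q'=K_1+t+2$, define the polynomial

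$$Y=\frac{M_1}{c}\sum_{l=0}^{q'-1}\Bigl(1-\frac{M_0}{c}\Bigr)^l=\frac{M_1}{M_0}\Bigl(1-\Bigl(1-\frac{M_0}{c}\Bigr)^{q'}\Bigr).$$

At $\theta$ we have $|M_1/M_0|\le2^{K_1+1}$, so $|Y-M_1/M_0|\le2^{-t-1}$. Together with (7), this gives $|Y(\theta)-y_1|\le2^{-t}$. $\square$

## 6 Application I: Triangulation

In this and the later applications, the data and thresholds are binary numbers of at most $L$ bits.

Suppose that $n$ known cameras observe one scene point. Take $D=\mathbb R^3$, and let $r_i$ be the reprojection error in camera $i$, defined for points in front of that camera. Its square is a quotient of two quadratics, so $r_i$ has size $O(L)$. For every loss satisfying Condition 1, Theorem 1 gives a point with cost within $2^{-b}$ of the global optimum in time

$$n^3\operatorname{poly}(L+b+\log n).$$

This includes the truncated $L_2$-norm of the Euclidean reprojection errors, for which the step approximation of [1] takes time $O(k^3n^4)$. Tangent cones and other degenerate configurations need no special treatment.

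## 7 Extension to Exact and Relative Solutions

When the terms are already piecewise polynomial, no approximation is needed. For semi-algebraic terms, the additive error can be made relative.

**Theorem 3.** *Let $D$ be non-empty, of size at most $L$ and dimension at most $d$, and let $F=\sum_{i=1}^nf_i$.*

*(a) If the $f_i$ are piecewise polynomials of size at most $L$ and $F$ attains a finite minimum on $D$, an exact minimizer can be computed in time $n^d\operatorname{poly}(L+\log n)$.*

*(b) Let $f_i:D\to[0,\infty)$ be functions of size at most $L$, and let $0<\eta<1$. If $F$ attains its minimum, a point with value at most $(1+\eta)\min F$ can be computed in time $n^d\operatorname{poly}(L+\log(n/\eta))$. If $F$ is bounded, a point with value at least $(1-\eta)\sup F$ can be computed in the same time.*

*Proof.* (a) Let $H$ be as in the proof of Theorem 2. Let $S$ be the set where $H$ has the same signs as at some fixed minimizer. Then $S\subseteq D$, and on $S$ the sum $F$ equals one polynomial $P$ of size $O(L+\log n)$. The non-empty set

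$$\{\theta\in S:P(\theta)\le P(\theta')\text{ for all }\theta'\in S\}$$

consists of global minimizers. By Fact 1(c) it contains a point of size at most $K=\operatorname{poly}(L+\log n)$. Apply Theorem 2 with this $K$ and return the best solution of (3).

(b) First apply (a) to the indicator functions of the sets $\{f_i>0\}$. This finds a point with $F=0$ if there is one. Otherwise $\mu=\inf_\theta\max_if_i(\theta)$ satisfies $0<(\min F)/n\le\mu\le\min F$. The number $\mu$ is a boundary point of

$$\{y:\text{some }\theta\in D\text{ has }f_1(\theta)\le y,\dots,f_n(\theta)\le y\}.$$

Eliminating quantifiers in each constraint and using Fact 2, we get $\mu\ge2^{-E}$ with $E=\operatorname{poly}(L)$. Apply Theorem 1 with the identity loss and $b=E+\lceil\log_2(1/\eta)\rceil$.

For the maximum, Fact 2 lets us choose $E=\operatorname{poly}(L)$ so that each $\sup f_i$ is zero or lies in $[2^{-E},2^E]$. Thus $F\equiv0$ or $\sup F\ge2^{-E}$. Apply Theorem 1 in the same way to the residuals $2^E-f_i$. $\square$

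A loss with $k$ steps is a constant plus $k$ single steps. Part (a), applied to $kn$ terms, therefore solves the problem of [1] exactly in time $(kn)^d\operatorname{poly}(L+\log kn)$. This holds for semi-algebraic residuals, with step positions and heights of at most $L$ bits, and requires no constraint qualification. Part (a) also gives the exact truncated $L_2$ optimum when each $r_i^2$ is a polynomial of size at most $L$, as in rigid registration.

## 8 Application II: Stitching

Let $D$ be the set of unit quaternions, so that $d=3$. For corresponding non-zero vectors $x_i$ and $x_i'$, let $\alpha_i(\theta)$ be the angle between $x_i$ and $R_\theta x_i'$. The angle is not semi-algebraic, but $r_i=1-\cos\alpha_i$ is.

For a threshold $\epsilon\le\pi/2$, specified through $\tau=1-\cos\epsilon$, put $\sigma(x)=\min\{x,\tau\}$. Let

$$\lambda(x)=\arccos^2(1-x)=2\sum_{j\ge1}\frac{(2x)^j}{j^2\binom{2j}{j}}\qquad(0\le x\le1),$$

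and let $\lambda(x)=\lambda(1)$ for $x>1$. The series has radius of convergence two, so Condition 1 holds. Hence the truncated angular cost $\sum_i\min\{\alpha_i^2,\epsilon^2\}$ can be minimized to within $2^{-b}$ in time $n^3\operatorname{poly}(L+b+\log n)$.

## 9 Application III: Bundle Adjustment

Consider a fixed number $v\ge2$ of calibrated cameras and $n$ scene points, with both poses and points unknown. Each point is seen in some of the views. Fix the first camera, represent the other rotations by unit quaternions, and scale the translations to total squared length zero or one. The resulting domain has dimension $d=6v-7$.

Let $e_{ij}(\theta,X)$ be the reprojection error in view $j$ when point $i$ is placed at $X$. For a non-negative semi-algebraic loss $\sigma$ of size at most $L$, put

$$r_i(\theta)=\inf_X\sum_j\sigma(e_{ij}(\theta,X)).$$

The sum is over the views that see point $i$, and $X$ ranges over the points in front of those cameras. If there is no such point, $r_i(\theta)$ is undefined. Since $v$ is fixed, $r_i$ has a formula of size $O(L)$ in a bounded number of variables.

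Theorem 1, with the identity loss, gives cameras $\hat\theta$ with cost within $2^{-b-1}$ of the optimum. For each $i$, Fact 1 then gives a point $X_i$ with cost within $2^{-b-1}/n$ of $r_i(\hat\theta)$. The full problem, with $3n+6v-7$ degrees of freedom, is thus solved to within $2^{-b}$ in time

$$n^{6v-7}\operatorname{poly}(L+b+\log n).$$

The exponent is five for the relative pose of two views, and two for the planar motion model of [1].

## 10 Concluding Discussion

For semi-algebraic residuals in a fixed number of variables, the common robust losses can be minimized to $b$ bits in time $n^d$ multiplied by a polynomial in $L$, $b$ and $\log n$. We end with the limits of this result.

*The exponent.* We prove no lower bound, but there is evidence that the exponent cannot be lowered for $d=2$. Fischer [16] considers integer points on $k\ge4$ horizontal lines. He shows that finding a non-horizontal line through $k$ of them takes essentially quadratic time, assuming that detecting $k$-term arithmetic progressions does. This problem is an instance of line fitting with a step loss.

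*Exact solutions.* Theorem 1 bounds the error in the cost, not the distance to a minimizer. Removing the error altogether would compare two sums of square roots, already when $D$ has two points. We know of no polynomial-time algorithm for that problem.

*Practical use.* The polynomial factor has a large exponent, and the algorithm has not been implemented. The bound also depends on the bit length of the data. We leave open whether $n^d\operatorname{poly}(b+\log n)$ arithmetic operations suffice for arbitrary real data.
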